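\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ts}{\theta_\star}
\newcommand{\tod}{\stackrel{\textup{d}}{\longrightarrow}}
\newcommand{\topr}{\stackrel{\textup{p}}{\longrightarrow}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{The Simulation Cost of Minimum Kernel Discrepancy Estimators with Mat\'ern Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a generative model is fitted by minimising a kernel discrepancy, the model is usually replaced by $m$ simulated points, and quasi Monte Carlo has been proposed as a way to keep $m$ small.
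This article determines how small, for Mat\'ern kernels of smoothness $\nu \geq 1/2$, generators that smoothly embed a $d$-dimensional latent torus, and $n$ data from a smooth density with a unique, non-degenerate best-fitting parameter.
A regular grid gives estimation error $O(n^{-1/2} + m^{-1-2\nu/d})$, the second term being the \emph{square} of the best possible error for the kernel mean element.
For each $d \geq 2$ we construct a one-parameter model on which no cubature rule does better.
The rule may be random and tailored to the model, but must not vary with the parameter, and its weights must have unit sum and bounded absolute sum.
On this model the usual central limit theorem can be retained if and only if $m / n^{d/(2d+4\nu)} \rightarrow \infty$.
\end{abstract}

\section{Introduction}

A minimum kernel discrepancy estimator selects the distribution $P_\theta$ whose kernel mean element is nearest to that of a dataset.
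General conditions under which such estimators are consistent and asymptotically normal were given by \citet{oates2022}, on the understanding that the kernel mean element of $P_\theta$ can be computed.
For a generative model it rarely can.
One instead passes $m$ latent points through the generator and minimises the discrepancy between the output and the $n$ data.
If the latent points are sampled independently, the asymptotic variance is multiplied by $1 + n/m$ \citep{briol2019}, so the simulations must greatly outnumber the data if no precision is to be lost.

Better choices of latent points and weights are known to give better approximations to the kernel mean element \citep{niu2023,bharti2023}.
The first of the research directions in \citet[Section 5]{oates2022} asks when higher-order rates are available, and what such approximations do to the estimator.
A natural guess is that the error in the kernel mean element must be negligible next to the sampling error $n^{-1/2}$.
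For a Mat\'ern kernel of smoothness $\nu \geq 1/2$ and a generator that smoothly embeds a $d$-dimensional torus, this error is at best of order $m^{-s/d}$, where $s = \nu + d/2$.
The guess would therefore call for $m \gg n^{d/(2s)}$ simulations.

We show that the correct worst-case budget is the square root of this number.
If the data have a smooth density and the best-fitting parameter is unique and non-degenerate, then a regular grid yields error $O(n^{-1/2} + m^{-2s/d})$, and the limit distribution of the exact estimator is recovered once $m \gg n^{d/(4s)}$ (Theorems \ref{thm: rate} and \ref{thm: normal}).
For the Laplace kernel the budget drops from $n^{d/(d+1)}$ to $n^{d/(2d+2)}$, which is below $\sqrt{n}$ in every dimension.
Our main result is the matching lower bound (Theorem \ref{thm: lower}).
For $d \geq 2$ there is a well-specified one-parameter model on which neither statement can be improved by any cubature rule that is held fixed as $\theta$ varies and whose weights have unit sum and bounded absolute sum.
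This covers lattice rules and digital nets of any order, with or without randomisation.

The lower bound does not follow from lower bounds for cubature.
The estimator responds to the \emph{derivative} of the squared discrepancy, and for a well-placed point set this can vanish although the discrepancy does not.
The idea of the proof is that no point set can remain so well placed under every one of a finite family of volume-preserving deformations.

The simulated estimator is defined in Section \ref{sec: setup}, and the model used for the lower bound is constructed in Section \ref{sec: model}.
Upper and lower bounds are proved, and compared with earlier work, in Section \ref{sec: theory}.
Section \ref{sec: open} lists questions that remain.

\section{Kernels, Cubature, and Estimators}
\label{sec: setup}

Notation and assumptions are fixed in Section \ref{subsec: notation}, classical facts about cubature are recalled in Section \ref{subsec: cubature}, and the simulated criterion is decomposed in Section \ref{subsec: estimator}.

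\subsection{Set-Up and Notation}
\label{subsec: notation}

The latent space is the torus $\T^d = (\R / 2\pi\Z)^d$, with uniform distribution $\PP$ and characters $\chi_\omega(u) = e^{\mathrm{i}\omega \cdot u}$, $\omega \in \Z^d$.
The Sobolev space $H^r$, $r \in \R$, has norm given by $\|f\|_r^2 = \sum_\omega (1 + |\omega|^2)^r |\hat{f}(\omega)|^2$.
It contains all finite signed measures when $r < -d/2$.
\emph{Smooth} means infinitely differentiable.
The letters $c$ and $C$ denote positive constants that may change from line to line, and that never depend on $n$, $m$ or the particular cubature rule.

The data space $\X$ is $\R^{d'}$ or $\T^{d'}$, with $d' \geq d$.
Fix $\nu \geq 1/2$ and $\ell > 0$, and let $\varphi(t) = (t/\ell)^\nu K_\nu(t/\ell)$ be the Mat\'ern function.
The kernel is $k(x,y) = \varphi(|x-y|)$ on $\R^{d'}$, and $k(x,y) = \sum_{j \in \Z^{d'}} \varphi(|x - y + 2\pi j|)$ on $\T^{d'}$.
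It is bounded, Lipschitz, and smooth off the diagonal.
Whatever the value of $d'$, there is $c_0 > 0$ such that
\begin{align}
\varphi(|z|) = c_0 \int_{\R^d} e^{\mathrm{i} z \cdot \xi} (\ell^{-2} + |\xi|^2)^{-s} \dd\xi \quad \text{for } z \in \R^d, \qquad s := \nu + \frac{d}{2} . \label{eq: matern}
\end{align}
For finite signed measures on $\X$, the \emph{kernel mean element} is $\mu_k(P) = \int k(\cdot,x) \dd P(x)$ and the \emph{kernel discrepancy} is $D_k(P,P') = \|\mu_k(P) - \mu_k(P')\|_{\mathcal{H}(k)}$, where $\mathcal{H}(k)$ is the reproducing kernel Hilbert space of $k$.

The data $x_1,\dots,x_n$ are independent draws from $P$, with empirical distribution $P_n$.
The model is the pushforward $P_\theta = G^\theta_\# \PP$ under a \emph{generator} $G^\theta : \T^d \rightarrow \X$, and we write $g(\theta) = D_k(P,P_\theta)^2$.
Our assumptions are as follows.
\begin{itemize}
\item[\textbf{A1}] $\Theta \subset \R^p$ is compact and convex, $(\theta,u) \mapsto G^\theta(u)$ is smooth on a neighbourhood of $\Theta \times \T^d$, and each $G^\theta$ is an embedding (injective, with injective derivative).
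\item[\textbf{A2}] $P$ has a smooth density on $\X$.
\item[\textbf{A3}] $g$ has a unique minimiser $\ts$, which is interior to $\Theta$, and $\Gamma := \frac{1}{2} \partial_\theta^2 g(\ts) \succ 0$.
\end{itemize}
Smoothness of $g$ is part of Lemma \ref{lem: decomposition}.
The assumptions admit well-specified models, when $\X = \T^d$, as well as misspecified models that are supported on a submanifold of $\X$.

\subsection{Cubature for the Kernel Mean Element}
\label{subsec: cubature}

Fix $W \geq 1$, on which constants may depend.
An \emph{$m$-point rule} is a signed measure on $\T^d$ of the form
$$
\QQ = \sum_{i=1}^m w_i \delta_{u_i}, \qquad \sum_{i=1}^m w_i = 1, \qquad \sum_{i=1}^m |w_i| \leq W .
$$
A rule may be random, in which case it is independent of the data.
Write $\Delta = \QQ - \PP$ and, for $r > d/2$, let $\varepsilon_r(\QQ) = \|\Delta\|_{-r}$ be the worst-case integration error in $H^r$.
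Note that $\varepsilon_r(\QQ) \leq C$.
The \emph{grid} $\QQ_N$ is the uniform distribution on the $N^d$ points of $(2\pi/N)\Z^d$ in $\T^d$.
The next result is classical \citep{bakhvalov1959}.

\begin{proposition} \label{prop: cubature}
Every $m$-point rule has $\varepsilon_s(\QQ) \geq c m^{-s/d}$.
For each $r > d/2$, the grid has $\varepsilon_r(\QQ_N) \leq C N^{-r}$.
\end{proposition}
\begin{proof}
Divide $\T^d$ into $N^d$ equal cubes, where $N = \lceil (2m)^{1/d} \rceil$.
Place a rescaled copy of a fixed smooth non-negative bump inside each cube whose interior contains no node, and let $f$ be the sum.
Then $\int f \dd\QQ = 0$ and $\int f \dd\PP \geq c$.
Moreover $\|f\|_j \leq C N^j$ for each integer $j \geq 0$, so $\|f\|_s \leq C N^s$ by interpolation.
This proves the first claim.
For the second, the Fourier coefficients of $\QQ_N - \PP$ are $1$ on $N\Z^d \setminus \{0\}$ and $0$ elsewhere.
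\end{proof}

\noindent Since $\mathcal{H}(k)$ is a Sobolev space of order $\nu + d'/2$, the trace theorem shows that $D_k(P_\theta, G^\theta_\# \QQ)$ lies between two constant multiples of $\varepsilon_s(\QQ)$ \citep[see][]{fuselier2012}.
The optimal rate for the kernel mean element is thus $m^{-s/d}$.
This fact is used only for comparison.

\subsection{Simulated Minimum Kernel Discrepancy Estimators}
\label{subsec: estimator}

The \emph{exact} and \emph{simulated} estimators are any measurable selections
$$
\theta_n \in \argmin_{\theta \in \Theta} D_k(P_n, P_\theta), \qquad \theta_{n,m} \in \argmin_{\theta \in \Theta} D_k(P_n, G^\theta_\# \QQ) ,
$$
where the same $m$-point rule $\QQ$ is used at every $\theta$.
To compare them we work with the latent kernel $\kappa_\theta(u,v) = k(G^\theta(u), G^\theta(v))$.
Its important property is that differentiation in $\theta$ costs no smoothness in $(u,v)$.
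The terminology in the next lemma is explained in Appendix \ref{app: aux}.

\begin{lemma}[The latent kernel] \label{lem: latent}
Assume \textbf{A1}.
Then each derivative $\partial_\theta^j \kappa_\theta$, $j \geq 0$, is a classical kernel of order $-2s$, uniformly in $\theta \in \Theta$.
Its principal symbol is $\partial_\theta^j \sigma_{G^\theta}$, where
\begin{align}
\sigma_G(u,\xi) := c_0 (\det M)^{-1/2} (\xi^\top M^{-1} \xi)^{-s}, \qquad M = [\partial_u G(u)]^\top [\partial_u G(u)] . \label{eq: symbol}
\end{align}
\end{lemma}
\begin{proof}
Off the diagonal, $\kappa_\theta$ is smooth in $(\theta,u,v)$ because $G^\theta$ is injective.
Near the diagonal, in local coordinates, $G^\theta(u) - G^\theta(v) = J (u-v)$ with $J = \int_0^1 \partial_u G^\theta(v + t(u-v)) \dd t$.
By compactness, $M = J^\top J$ is uniformly positive definite on a fixed neighbourhood of the diagonal.
A change of variables in \eqref{eq: matern} gives
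$$
\varphi(|G^\theta(u) - G^\theta(v)|) = \varphi(|M^{1/2}(u-v)|) = \int_{\R^d} e^{\mathrm{i}(u-v) \cdot \xi} \, \frac{c_0 (\det M)^{-1/2}}{(\ell^{-2} + \xi^\top M^{-1} \xi)^{s}} \dd\xi .
$$
If $\X$ is a torus, the remaining terms of the periodisation add a smooth function.
The parameter enters the integral only through $M$, which is smooth in $(\theta,u,v)$.
So the fraction and all of its $\theta$-derivatives are classical amplitudes of order $-2s$, and differentiation under the integral is justified by $2s > d$.
A cut-off in $u - v$ completes the proof.
\end{proof}

For an embedding $G$, put $E(G) = \iint k(G(u),G(v)) \dd\Delta(u) \dd\Delta(v)$.
This is the squared error in the kernel mean element of $G_\# \PP$.

\begin{lemma}[Decomposition of the criterion] \label{lem: decomposition}
Assume \textbf{A1}, \textbf{A2}.
Up to a term that does not depend on $\theta$,
\begin{align}
D_k(P_n, G^\theta_\# \QQ)^2 = g(\theta) + B(\theta) - 2 n^{-1/2} Y^\QQ(\theta), \label{eq: decomposition}
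\end{align}
where $Y^\QQ(\theta) = \sqrt{n} \int \mu_k(G^\theta_\# \QQ) \dd(P_n - P)$ and
$$
B(\theta) = E(G^\theta) + 2 \int h_\theta \dd\Delta, \qquad h_\theta = [\mu_k(P_\theta) - \mu_k(P)] \circ G^\theta .
$$
The functions $g$ and $B$ are smooth and, for each $j \geq 0$ and $r > d/2$, uniformly on $\Theta$,
\begin{align}
|\partial_\theta^j E(G^\theta)| \leq C \varepsilon_s(\QQ)^2, \qquad \left| \partial_\theta^j \int h_\theta \dd\Delta \right| \leq C \varepsilon_r(\QQ) . \label{eq: B bounds}
\end{align}
\end{lemma}
\begin{proof}
Expanding the squared norm of $[\mu_k(P_\theta) - \mu_k(P)] + \mu_k(G^\theta_\# \Delta) - \mu_k(P_n - P)$ gives \eqref{eq: decomposition}.
The first bound is Lemma \ref{lem: latent} combined with Theorem \ref{thm: pdo}(i).
The same results show that every $\theta$-derivative of $\mu_k(P_\theta) \circ G^\theta = \int \kappa_\theta(\cdot,v) \dd\PP(v)$ is bounded in every $H^r$.
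The function $\mu_k(P)$ is smooth by \textbf{A2}, as one sees by splitting $k$ into a part supported near the diagonal and a smooth part with bounded derivatives.
Hence $\|\partial_\theta^j h_\theta\|_r \leq C$, which gives the second bound.
Finally, $g(\theta)$ differs by a constant from $\iint \kappa_\theta \dd\PP \dd\PP - 2 \int \mu_k(P) \circ G^\theta \dd\PP$, and so is smooth.
\end{proof}

\noindent The bias $B$ thus has a linear part, which is the cubature error for a smooth function and is easily made small, and a quadratic part.
A rule might arrange for the quadratic part to be constant in $\theta$, or for the two parts to cancel.
The next section excludes both possibilities.

\section{A Model for the Lower Bound}
\label{sec: model}

In this section $d \geq 2$ and $\X = \T^d$.
For $0 < \rho < 1$, let $T$ be the inverse of the diffeomorphism $x \mapsto (x_1 + \rho \sin x_1, x_2, \dots, x_d)$, so that $T_\# \PP$ has density $1 + \rho \cos x_1$ with respect to $\PP$.
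Let $\mathcal{G}$ be the group of finite compositions of flows of smooth divergence-free vector fields on $\T^d$.
Its elements preserve $\PP$, so composing a generator with one of them changes the simulated points without changing the distribution that they represent.

\subsection{High Frequencies}

The first step is to show that, apart from a lower-order remainder, $E$ cannot be stationary under all shears.

\begin{lemma}[Response to shear] \label{lem: shear}
There are $\rho \in (0,1)$ and finitely many smooth curves $t \mapsto \gamma_j(t)$ in $\mathcal{G}$, each a flow run for a time that is affine in $t$, such that for every rule
$$
\sum_j \left. \frac{\mathrm{d}}{\mathrm{d}t} E(T \circ \gamma_j(t)) \right|_{t=0} \geq c \, \varepsilon_s(\QQ)^2 - C \varepsilon_{s+1}(\QQ)^2 .
$$
\end{lemma}
\begin{proof}
Let $(y,z)$ be an orthonormal pair in $\R^d$ with $y = \eta / |\eta|$ for some $\eta \in \Z^d \setminus \{0\}$, and let $\phi \in \{0, \pi/2\}$.
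The maps
$$
S_a(u) = u + a |\eta|^{-1} \sin(\eta \cdot u + \phi) \, z, \qquad a \in \R,
$$
form the flow of a divergence-free vector field.
With $\beta = \cos(\eta \cdot u + \phi)$ we have $\partial_u S_a = I + a \beta z y^\top$, which has determinant $1$ and inverse $I - a \beta z y^\top$.
So for $|\xi| = 1$,
$$
c_0^{-1} \sigma_{S_a}(u,\xi) = \left[ 1 - 2 a \beta (y \cdot \xi)(z \cdot \xi) + a^2 \beta^2 (z \cdot \xi)^2 \right]^{-s} .
$$
The two values of $\beta^2$ sum to $1$, and therefore
\begin{align}
c_0^{-1} \sum_{\phi} \partial_a^2 \sigma_{S_a}(u,\xi) \big|_{a=0} = 4 s (s+1) (y \cdot \xi)^2 (z \cdot \xi)^2 - 2 s (z \cdot \xi)^2 . \label{eq: second derivative}
\end{align}
The average of the right-hand side over a uniformly random orthonormal pair is
\begin{align}
\frac{4s(s+1)}{d(d+2)} - \frac{2s}{d} = \frac{2s(2s - d)}{d(d+2)} > 0 . \label{eq: subharmonic}
\end{align}
The right-hand side of \eqref{eq: second derivative} is a polynomial in $\xi$ with coefficients continuous in $(y,z)$, and the admissible pairs are dense among all orthonormal pairs.
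We can therefore choose a finite list of admissible pairs over which the sum of \eqref{eq: second derivative} is positive for every unit vector $\xi$.

Let $\Lambda(a,u,\xi)$ be the sum of $\sigma_{S_a}(u,\xi)$ over this list and both values of $\phi$.
By compactness there is $\tau > 0$ such that $\partial_a^2 \Lambda > 0$ for $|a| \leq \tau$, $u \in \T^d$, $|\xi| = 1$.
Take the $\gamma_j$ to be the curves $t \mapsto S_{\tau + t}$ and $t \mapsto S_{-\tau - t}$, for each shear in the list.
Then
$$
\sum_j \partial_t \sigma_{\gamma_j(t)}(u,\xi) \big|_{t=0} = \partial_a \Lambda(\tau,u,\xi) - \partial_a \Lambda(-\tau,u,\xi) > 0 .
$$
As $\rho \rightarrow 0$ the map $T$ tends to the identity together with its derivatives.
So for small $\rho$ this strict inequality, on a compact set, persists with $T \circ \gamma_j(t)$ in place of $\gamma_j(t)$.
By Lemma \ref{lem: latent}, the left-hand side of the claim is then the quadratic form in $\Delta$ of a classical kernel of order $-2s$ with positive principal symbol, and Theorem \ref{thm: pdo}(ii) applies.
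\end{proof}

\subsection{Low Frequencies}

The remainder $\varepsilon_{s+1}(\QQ)$ is controlled by integrating finitely many rearrangements of one function.

\begin{lemma}[Rearrangements of a test function] \label{lem: low}
Let $F : \T^d \rightarrow \R$ be smooth and non-constant, and let $\delta > 0$.
There are finitely many $R^{(i)} \in \mathcal{G}$ and a constant $C$ such that for every rule
$$
\varepsilon_{s+1}(\QQ) \leq \delta \, \varepsilon_s(\QQ) + C \sum_i \left| \int F \circ R^{(i)} \dd\Delta \right| .
$$
\end{lemma}
\begin{proof}
Let $\mathcal{V}$ be the closure in $C^\infty(\T^d)$ of the complex span of $\{F \circ R : R \in \mathcal{G}\}$.
It is invariant under composition with elements of $\mathcal{G}$.
These include the translations, so averaging translates of $F$ against a character shows that $\chi_\omega \in \mathcal{V}$ for some $\omega \neq 0$.
Differentiating along flows shows that $\mathcal{V}$ is invariant under $v \cdot \nabla$ for every real, and hence every complex, smooth divergence-free field $v$.

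Suppose $\omega' \in \Z^d$ is not a scalar multiple of $\omega$.
Put $\eta = \omega' - \omega$ and let $z \neq 0$ be the component of $\omega$ orthogonal to $\eta$.
The field $v = z \chi_\eta$ is divergence-free and $v \cdot \nabla \chi_\omega = \mathrm{i} |z|^2 \chi_{\omega'}$, so $\chi_{\omega'} \in \mathcal{V}$.
Since $d \geq 2$ such an $\omega'$ exists, and repeating the step from it reaches the non-zero multiples of $\omega$.
Thus $\mathcal{V}$ contains every non-constant character.

Because $\Delta$ has total mass zero,
$$
\varepsilon_{s+1}(\QQ) \leq \frac{\delta}{2} \varepsilon_s(\QQ) + \sum_{0 < |\omega| \leq 2/\delta} \left| \int \chi_\omega \dd\Delta \right| .
$$
Approximate the characters in this finite sum by linear combinations of functions $F \circ R$, with errors whose $H^s$ norms add up to at most $\delta/2$.
\end{proof}

\subsection{The Generator}

We now run through all of these deformations as the parameter varies, once in each direction.
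This makes the linear part of the bias even and the quadratic part odd, so that they cannot cancel.

\begin{proposition} \label{prop: model}
Let $d \geq 2$ and $\Theta = [-1,1]$.
There are $\rho \in (0,1)$, a generator satisfying \textbf{A1}, and a finite set $\Theta_0 \subset (-\frac{1}{2},\frac{1}{2})$ with the following properties.
\begin{enumerate}
\item[\textup{(i)}] $P_\theta$ has density $1 + \rho \cos(x_1 - \theta)$, and \textbf{A2}, \textbf{A3} hold for $P = P_{\ts}$ whenever $|\ts| < 1$.
\item[\textup{(ii)}] Let $b(\ts)$ denote $\partial_\theta B(\ts)$ when $P = P_{\ts}$.
Then every rule satisfies
\begin{align}
\max_{\ts \in \Theta_0} |b(\ts)| \geq c \, \varepsilon_s(\QQ)^2 . \label{eq: key}
\end{align}
\end{enumerate}
\end{proposition}
\begin{proof}
Take $\rho$ and the $\gamma_j$ from Lemma \ref{lem: shear}, and call the constants there $c_1$ and $C_1$.
Apply Lemma \ref{lem: low} to $F(u) = \sin(T(u)_1)$, with $\delta^2 = c_1/(4C_1)$.
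List the curves $\gamma_j$, followed by the constant curves $R^{(i)}$, as $\gamma_1,\dots,\gamma_K$, and pick points $0 < a_1 < \dots < a_K < \frac{1}{2}$.

There is a path $(R_a)_{a \geq 0}$ in $\mathcal{G}$, smooth in $(a,u)$, that is the identity near $a = 0$ and equals $\gamma_j(a - a_j)$ near each $a_j$.
To obtain it, write $\gamma_j(a - a_j)$ as a composition of flows and multiply their running times by a smooth cut-off equal to $1$ near $a_j$.
Choose the cut-offs to have disjoint supports in $(0,\frac{1}{2})$, and let $R_a$ be the identity elsewhere.
With $\mathbf{e}_1$ the first coordinate vector, define
\begin{align}
G^\theta(u) = \theta \mathbf{e}_1 + T(R_{|\theta|}(u)), \qquad \Theta_0 = \{\pm a_1, \dots, \pm a_K\} . \label{eq: generator}
\end{align}
Then \textbf{A1} holds, and $P_\theta$ has the stated density because $R_{|\theta|}$ preserves $\PP$.
If $\lambda_0, \lambda_1 > 0$ are the Fourier coefficients of $k(\cdot,0)$ at $0$ and $\mathbf{e}_1$, then
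$$
\mu_k(P_\theta)(x) = \lambda_0 + \rho \lambda_1 \cos(x_1 - \theta), \qquad g(\theta) = \rho^2 \lambda_1 [1 - \cos(\theta - \ts)] .
$$
This proves (i).

Since $\mu_k(P_\theta) - \mu_k(P)$ vanishes identically at $\theta = \ts$, the derivative of $h_\theta$ there is $\rho \lambda_1 F \circ R_{|\ts|}$.
Since $k$ is translation invariant, $E(G^\theta) = E(T \circ R_{|\theta|})$ is even in $\theta$.
Hence for $0 < a < 1$,
\begin{align}
b(a) - b(-a) = 2 \frac{\mathrm{d}}{\mathrm{d}a} E(T \circ R_a), \qquad b(a) + b(-a) = 4 \rho \lambda_1 \int F \circ R_a \dd\Delta . \label{eq: parity}
\end{align}
Let $\bar{b}$ be the maximum in \eqref{eq: key}.
The first identity and Lemma \ref{lem: shear} give $c_1 \varepsilon_s^2 \leq K \bar{b} + C_1 \varepsilon_{s+1}^2$.
The second identity and Lemma \ref{lem: low} give $\varepsilon_{s+1}^2 \leq 2 \delta^2 \varepsilon_s^2 + C \bar{b}^2$.
By the choice of $\delta$, it follows that $\varepsilon_s^2 \leq C(\bar{b} + \bar{b}^2)$.
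Finally $\bar{b} \leq C$ by \eqref{eq: B bounds}, which proves (ii).
\end{proof}

\section{Asymptotic Theory}
\label{sec: theory}

Upper bounds for all models satisfying \textbf{A1}--\textbf{A3} are obtained in Sections \ref{subsec: rate} and \ref{subsec: normal}, and are shown to be sharp in Section \ref{subsec: lower}.
The bias of the grid is computed in Section \ref{subsec: critical}, and the literature is discussed in Section \ref{subsec: related}.

\subsection{Rate of Convergence}
\label{subsec: rate}

We first control the random term in \eqref{eq: decomposition}.
Let $\Psi(\theta,u)$ be the function $x \mapsto \partial_\theta k(x,G^\theta(u))$, defined for $x \neq G^\theta(u)$, and put
$$
\psi = \int \Psi(\ts,u) \dd\PP(u), \qquad \zeta_n = \sqrt{n} \int \psi \dd(P_n - P), \qquad \Sigma = \mathrm{Cov}_{X \sim P}[\psi(X)] .
$$
Since $\psi$ is bounded, $\zeta_n \tod N(0,\Sigma)$.
The matrix $V = \Gamma^{-1} \Sigma \Gamma^{-1}$ is the sandwich covariance of \citet[Section 4.3]{oates2022}.

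\begin{lemma}[Sampling fluctuations] \label{lem: noise}
Assume \textbf{A1}--\textbf{A3}.
There is a bounded increasing function $\varpi$, with $\varpi(t) \rightarrow 0$ as $t \rightarrow 0$, such that the following holds.
For every deterministic signed measure $\QQ$ of unit mass and total variation at most $W$, and every $t > 0$,
\begin{align}
\E \sup_{|\theta - \ts| \leq t} |Y^\QQ(\theta) - Y^\QQ(\ts)|^2 & \leq C t^2, \label{eq: noise 1} \\
\E \sup_{|\theta - \ts| \leq t} |Y^\QQ(\theta) - Y^\QQ(\ts) - \zeta_n \cdot (\theta - \ts)|^2 & \leq \varpi(t + \varepsilon_s(\QQ)) \, t^2 . \label{eq: noise 2}
\end{align}
\end{lemma}
\begin{proof}
Let $q = p+1$.
The kernel is Lipschitz and smooth off the diagonal, and $P$ has no atoms.
By dominated convergence, $\Psi$ is therefore a continuous map from $\Theta \times \T^d$ into $L^q(P)^p$, and is the derivative of $\theta \mapsto k(\cdot,G^\theta(u))$ in $L^q(P)$.
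So $\theta \mapsto \mu_k(G^\theta_\# \QQ)$ has the bounded derivative $\int \Psi(\theta,u) \dd\QQ(u)$, and \eqref{eq: noise 1} follows from Theorem \ref{thm: maximal}.

For \eqref{eq: noise 2}, apply the same theorem to $\mu_k(G^\theta_\# \QQ) - \psi \cdot (\theta - \ts)$, whose derivative is
$$
\int [\Psi(\theta,u) - \Psi(\ts,u)] \dd\QQ(u) + \int \Psi(\ts,u) \dd\Delta(u) .
$$
The first term tends to $0$ with $t$, uniformly in $\QQ$, by uniform continuity.
For the second, given $\delta > 0$, Fej\'er's theorem provides a trigonometric polynomial in $u$, with coefficients in $L^q(P)^p$, that is uniformly within $\delta$ of $\Psi(\ts,\cdot)$.
The second term thus has norm at most $(W+1)\delta + C_\delta \, \varepsilon_s(\QQ)$.
\end{proof}

\begin{theorem}[Rate of convergence] \label{thm: rate}
Assume \textbf{A1}--\textbf{A3} and let $r > d/2$.
For all $n$ and every rule,
$$
\E |\theta_{n,m} - \ts| \leq C \Big( n^{-1/2} + \E \sup_\Theta |\partial_\theta B| \Big) \leq C \Big( n^{-1/2} + \E[\varepsilon_s(\QQ)^2 + \varepsilon_r(\QQ)] \Big) .
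$$
In particular, the grid with $N = \lfloor m^{1/d} \rfloor$ achieves $\E |\theta_{n,m} - \ts| \leq C (n^{-1/2} + m^{-2s/d})$.
\end{theorem}
\begin{proof}
Condition on $\QQ$ and define
$$
U = \sup_{\theta \in \Theta} \frac{\sqrt{n} \, |Y^\QQ(\theta) - Y^\QQ(\ts)|}{1 + |\sqrt{n}(\theta - \ts)|^{3/2}} .
$$
Applying \eqref{eq: noise 1} with $t = 2^j n^{-1/2}$, $j \geq 0$, gives $\E U^2 \leq C \sum_j 2^{2j} 2^{-3j} \leq C$.
By \textbf{A3} and compactness, $g(\theta) - g(\ts) \geq c |\theta - \ts|^2$ on $\Theta$.
Write $\hat{v} = \sqrt{n}(\theta_{n,m} - \ts)$.
Comparing the values of \eqref{eq: decomposition} at $\theta_{n,m}$ and $\ts$,
\begin{align}
c |\hat{v}|^2 \leq n |B(\theta_{n,m}) - B(\ts)| + 2 U (1 + |\hat{v}|^{3/2}) . \label{eq: basic}
\end{align}
The first term on the right is at most $\sqrt{n} \, |\hat{v}| \sup |\partial_\theta B|$, so $|\hat{v}| \leq C (\sqrt{n} \sup |\partial_\theta B| + 1 + U^2)$.
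Now take expectations and use \eqref{eq: B bounds}.
For the grid, take $r = 2s$ and use Proposition \ref{prop: cubature}.
\end{proof}

\subsection{Asymptotic Normality}
\label{subsec: normal}

The following expansion is stated for a general bias function, since it will also be needed for a modified criterion.

\begin{lemma}[Expansion of the estimator] \label{lem: expansion}
Assume \textbf{A1}--\textbf{A3}.
For each $n$, let $\QQ^{(n)}$ be a signed measure of unit mass and total variation at most $W$, and let $B_n$ be a smooth function on $\Theta$, the pair being independent of the data.
Suppose that $\varepsilon_s(\QQ^{(n)}) \topr 0$, that $\sup_\Theta |\partial_\theta^2 B_n| \topr 0$, and that $\beta_n := \sqrt{n} \, \partial_\theta B_n(\ts)$ is bounded in probability.
If $\hat{\theta}_n$ minimises $J_n = g + B_n - 2n^{-1/2} Y^{\QQ^{(n)}}$, then
\begin{align}
\sqrt{n}(\hat{\theta}_n - \ts) = \Gamma^{-1} \zeta_n - \tfrac{1}{2} \Gamma^{-1} \beta_n + o_p(1) . \label{eq: expansion}
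\end{align}
\end{lemma}
\begin{proof}
Put $\hat{v} = \sqrt{n}(\hat{\theta}_n - \ts)$.
Inequality \eqref{eq: basic} holds for $J_n$, and by Taylor's theorem its first term on the right is at most $|\beta_n| |\hat{v}| + o_p(1) |\hat{v}|^2$.
So $\hat{v}$ is bounded in probability.
By Taylor's theorem and \eqref{eq: noise 2}, uniformly for $v$ in any bounded set,
$$
n [J_n(\ts + v/\sqrt{n}) - J_n(\ts)] = v^\top \Gamma v + (\beta_n - 2 \zeta_n) \cdot v + o_p(1) .
$$
The quadratic on the right is minimised at $\tilde{v} = \Gamma^{-1}(\zeta_n - \beta_n/2)$, which is also bounded in probability.
As $\ts$ is interior, $\ts + \tilde{v}/\sqrt{n} \in \Theta$ with probability tending to one.
Comparing the values at $\hat{v}$ and $\tilde{v}$ gives $(\hat{v} - \tilde{v})^\top \Gamma (\hat{v} - \tilde{v}) \leq o_p(1)$.
\end{proof}

\begin{theorem}[Asymptotic normality] \label{thm: normal}
Assume \textbf{A1}--\textbf{A3}, and let the rule depend on $n$ in such a way that $\sqrt{n} [\varepsilon_s(\QQ)^2 + \varepsilon_r(\QQ)] \topr 0$ for some $r > d/2$.
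Then
$$
\sqrt{n}(\theta_{n,m} - \theta_n) \topr 0, \qquad \sqrt{n}(\theta_{n,m} - \ts) \tod N(0,V) .
$$
For the grid, it suffices that $m / n^{d/(4s)} \rightarrow \infty$.
\end{theorem}
\begin{proof}
By \eqref{eq: B bounds}, Lemma \ref{lem: expansion} applies to $\theta_{n,m}$ with $\beta_n \topr 0$.
It also applies to $\theta_n$, with $\QQ^{(n)} = \PP$ and $B_n = 0$.
The last claim follows from Proposition \ref{prop: cubature}.
\end{proof}

\subsection{The Lower Bound}
\label{subsec: lower}

We come to the main result.
The rule may be designed with full knowledge of the generator, the kernel and the sample size, but not of $\ts$.

\begin{theorem}[Lower bound for every rule] \label{thm: lower}
Let $d \geq 2$, and consider the model of Proposition \ref{prop: model} with $P = P_{\ts}$.
\begin{enumerate}
\item[\textup{(i)}] There are $c, c' > 0$ such that, for all $n$, $m$ and every deterministic or random $m$-point rule,
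$$
\sup_{|\ts| \leq 1/2} \E |\theta_{n,m} - \ts| \geq c \left( n^{-1/2} + \E[\varepsilon_s(\QQ)^2] \right) \geq c' \left( n^{-1/2} + m^{-2s/d} \right) .
$$
\item[\textup{(ii)}] If a sequence of $m_n$-point rules satisfies $\sqrt{n}(\theta_{n,m_n} - \ts) \tod N(0,V)$ for each $\ts \in \Theta_0$, then $m_n / n^{d/(4s)} \rightarrow \infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $\ts \in \Theta_0$, condition on $\QQ$, and suppose that $b = b(\ts)$ is non-zero.
The function $f = g + B$ has $f'(\ts) = b$.
By \eqref{eq: B bounds} there is a constant $M$, not depending on the rule, such that $|f''| \leq M$ and $t := |b|/M \leq \frac{1}{2}$.
The point $\theta' = \ts - b/M$ lies in $\Theta$, and Taylor's theorem gives
$$
f(\theta') \leq f(\ts) - \tfrac{1}{2} M t^2, \qquad f(\theta) \geq f(\ts) - \tfrac{9}{32} M t^2 \quad \text{for } |\theta - \ts| \leq t/4 .
$$
If $|\theta_{n,m} - \ts| \leq t/4$, then minimality in \eqref{eq: decomposition} forces $Y^\QQ(\theta_{n,m}) - Y^\QQ(\theta') \geq \frac{7}{64} M \sqrt{n} \, t^2$.
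By \eqref{eq: noise 1} and Markov's inequality,
\begin{align}
\Pr \left( |\theta_{n,m} - \ts| \leq \frac{|b(\ts)|}{4M} \; \middle| \; \QQ \right) \leq \frac{C}{\sqrt{n} \, |b(\ts)|} . \label{eq: displaced}
\end{align}

\paragraph{Proof of (i).}
Let $\mathcal{R}$ be the supremum in the statement.
From \eqref{eq: displaced}, $\E |\theta_{n,m} - \ts| \geq c \, \E |b(\ts)| - C n^{-1/2}$ for each $\ts \in \Theta_0$.
Averaging over this finite set and using \eqref{eq: key} gives $\mathcal{R} \geq c \, \E[\varepsilon_s(\QQ)^2] - C n^{-1/2}$.
On the other hand, the Kullback--Leibler divergence between the laws of the dataset at $\ts = 0$ and $\ts = 1/(2\sqrt{n})$ is bounded in $n$, and $\QQ$ has the same law in both cases.
The two-point method \citep[Chapter 2]{tsybakov2009} therefore gives $\mathcal{R} \geq c n^{-1/2}$.
A suitable convex combination of the two bounds is the first inequality, and Proposition \ref{prop: cubature} gives the second.

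\paragraph{Proof of (ii).}
For $\ts \in \Theta_0$ and $L > C$, \eqref{eq: displaced} implies
$$
(1 - C/L) \Pr\left( \sqrt{n} \, |b(\ts)| > L \right) \leq \Pr\left( \sqrt{n} \, |\theta_{n,m_n} - \ts| > L/(4M) \right) .
$$
So $\beta_n = \sqrt{n} \, b(\ts)$ is bounded in probability, for each $\ts \in \Theta_0$.
Then $\varepsilon_s(\QQ) \topr 0$ by \eqref{eq: key}, and $\sup |\partial_\theta^2 B| \topr 0$ by \eqref{eq: B bounds} with $r = s$.
Hence \eqref{eq: expansion} holds.
Its two leading terms are independent, and both the first term and their sum converge in distribution to $N(0,V)$.
Dividing characteristic functions shows that $\beta_n \topr 0$.
A second use of \eqref{eq: key} gives $\sqrt{n} \, \varepsilon_s(\QQ)^2 \topr 0$, and so $\sqrt{n} \, m_n^{-2s/d} \rightarrow 0$ by Proposition \ref{prop: cubature}.
\end{proof}

For this model the constants in Theorem \ref{thm: rate} are uniform in $\ts$.
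Taking the infimum over $m$-point rules, we conclude that
$$
\inf_{\QQ} \sup_{|\ts| \leq 1/2} \E |\theta_{n,m} - \ts| \; \asymp \; n^{-1/2} + m^{-1-2\nu/d} .
$$

Periodicity of the data space is not the cause.
To see this, take $\X = \R^{2d}$, let the data have distribution $N(\ts \mathbf{e}_1, \varsigma^2 I)$, and use \eqref{eq: generator} with $T(u) = (\cos u_1, \sin u_1, \dots, \cos u_d, \sin u_d)$.
This $T$ is an isometric embedding, so $\sigma_{T \circ R} = \sigma_R$ and Lemma \ref{lem: shear} holds.
Let $\mu_0 = \mu_k(N(0,\varsigma^2 I))$, a radial function.
By dominated convergence, $\varsigma^{2d+2} \partial_x^2 \mu_0$ tends locally uniformly to a negative multiple of $I$ as $\varsigma \rightarrow \infty$.
Fix $\varsigma$ so that $\partial_x^2 \mu_0 \prec 0$ on the ball of radius $\sqrt{d} + 2$.
Now $h_\theta(u)$ is a constant minus $\mu_0((\theta - \ts)\mathbf{e}_1 + T(R_{|\theta|}(u)))$, and $g$ is strongly convex and symmetric about $\ts$, so \textbf{A3} holds.
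Since $|T|$ is constant, the derivative of $h_\theta$ at $\ts$ is a fixed positive multiple of $F \circ R_{|\ts|}$, with $F(u) = \cos u_1$.
Building the path $R_a$ from this $F$ gives \eqref{eq: parity}, with a different constant, and hence \eqref{eq: key} and both parts of Theorem \ref{thm: lower}.

\subsection{The Critical Budget and Extrapolation}
\label{subsec: critical}

The generator \eqref{eq: generator} was built to defeat all rules at once.
For the grid, the term of order $m^{-2s/d}$ can be computed for every model.
It is governed by an averaged Epstein zeta function,
$$
Z(\theta) = \int \sum_{\omega \in \Z^d \setminus \{0\}} \sigma_{G^\theta}(u,\omega) \dd\PP(u) .
$$

\begin{theorem}[Bias of the grid, and its removal] \label{thm: grid}
Assume \textbf{A1}--\textbf{A3}, and let $N = N_n$.
\begin{enumerate}
\item[\textup{(i)}] If $\QQ = \QQ_N$, $m = N^d$ and $\sqrt{n} \, m^{-2s/d} \rightarrow \lambda \in [0,\infty)$, then
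$$
\sqrt{n}(\theta_{n,m} - \ts) \tod N\left( -\tfrac{\lambda}{2} \Gamma^{-1} \partial_\theta Z(\ts), V \right) .
$$
\item[\textup{(ii)}] Fix an integer $L \geq 1$, and let $\alpha_1,\dots,\alpha_{L+1}$ satisfy $\sum_l \alpha_l = 1$ and $\sum_l \alpha_l l^{-2s-j} = 0$ for $0 \leq j < L$.
If $\hat{\theta}_n$ minimises $\sum_l \alpha_l D_k(P_n, G^\theta_\# \QQ_{lN})^2$ and $\sqrt{n} \, N^{-2s-L} \rightarrow 0$, then $\sqrt{n}(\hat{\theta}_n - \ts) \tod N(0,V)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $a_\theta(u,\omega)$ be the function that Theorem \ref{thm: pdo}(iii) associates to $\partial_\theta \kappa_\theta$.
For the grid, $\Delta = \sum_{\omega \neq 0} \chi_{N\omega}$ in $H^{-s}$, so
$$
\partial_\theta E(G^\theta) = \sum_{\omega, \omega' \neq 0} \int a_\theta(u,N\omega) \chi_{N(\omega - \omega')}(u) \dd\PP(u) .
$$
Integrating by parts, a term with $\omega \neq \omega'$ is $O(|N\omega|^{-2s} |N(\omega - \omega')|^{-r})$ for every $r$.
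As $2s > d$, these terms have a sum smaller than any power of $N^{-1}$.
The same is true of $\partial_\theta \int h_\theta \dd\Delta$, by \eqref{eq: B bounds}.
Inserting the expansion of $a_\theta$ in the terms with $\omega = \omega'$ gives, uniformly on $\Theta$,
\begin{align}
\partial_\theta B(\theta) = \sum_{j=0}^{L-1} z_j(\theta) N^{-2s-j} + O(N^{-2s-L}), \qquad z_0 = \partial_\theta Z, \label{eq: grid}
\end{align}
where the $z_j$ do not depend on $N$.
Part (i) now follows from Lemma \ref{lem: expansion}.

In (ii), the $\alpha_l$ exist because they solve a generalised Vandermonde system.
The criterion has the form required in Lemma \ref{lem: expansion}, with $\QQ^{(n)} = \sum_l \alpha_l \QQ_{lN}$, with $W = \sum_l |\alpha_l|$, and with $B_n$ the same combination of the bias functions of the individual grids.
By \eqref{eq: grid}, $\beta_n = O(\sqrt{n} \, N^{-2s-L}) \rightarrow 0$, and the other hypotheses follow from \eqref{eq: B bounds} and Proposition \ref{prop: cubature}.
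\end{proof}

Three consequences help to place the lower bound.
First, the bias occurs in ordinary models.
For a scale family $G^\theta = \theta G^1$ in $\R^{d'}$, with $\theta > 0$, we have $Z(\theta) = \theta^{2\nu} Z(1)$, so under \textbf{A1}--\textbf{A3} the grid systematically underestimates the scale.
Second, the hypothesis $d \geq 2$ cannot simply be dropped.
If $\X = \T^1$ and $\nu = 1/2$, then $Z$ is proportional to $\int |\partial_u G^\theta| \dd\PP = 1$, and \eqref{eq: grid} with Theorem \ref{thm: rate} improves the term $m^{-2}$ to $m^{-3}$ for every model.
Third, Theorem \ref{thm: lower} limits the estimator and not the information in the simulations.
By (ii), any fixed positive power of $n$ is an adequate budget once the criterion is allowed to be a signed combination of squared discrepancies.

\subsection{Related Work}
\label{subsec: related}

The closest result at the level of the parameter is the central limit theorem of \citet{briol2019} for independent simulations, which parallels the theory of simulated moments \citep{mcfadden1989,pakes1989}.
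At the level of the discrepancy, \citet{niu2023} obtained the rate $O(m^{-1+\epsilon})$ with quasi Monte Carlo points, and \citet{bharti2023} obtained smoothness-dependent rates with optimised weights.
Those works treat non-periodic latent spaces and generators that need not be injective, and in these respects are more general than ours.
In the present setting, however, a bound on the error of the kernel mean element cannot go below $m^{-s/d}$, so it cannot by itself yield Theorem \ref{thm: rate}.
We know of no earlier lower bound for the simulated estimator that applies to all point sets.

Several ingredients have precedents.
In econometrics it is well known that a nonlinear criterion acquires a bias that is quadratic in the simulation error, and that jackknife combinations can reduce it \citep{lee1995,kristensen2017}; higher-order cubature inside a likelihood was studied by \citet{griebel2019}.
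Doubling of convergence rates is familiar from kernel interpolation \citep{schaback1999}.
Expansions such as \eqref{eq: grid}, their zeta-function coefficients and their use for error correction belong to the theory of singular quadrature \citep{lyness1976,wu2021}.
The positivity in \eqref{eq: subharmonic} reflects the classical fact that powers of a quadratic form are eigenfunctions of the Laplacian on the space of positive definite matrices \citep{terras1988}.
Point sets at which a kernel discrepancy is stationary were studied by \citet{chen2025}.
If $G^{\ts}_\# \QQ$ is such a set for $P$, then $\partial_\theta B(\ts) = 0$, which is why the lower bound has to use several parameter values.
The new step is Proposition \ref{prop: model}, which turns the size of the cubature error into a lower bound on this derivative, rule by rule.

Throughout we have assumed that a global minimiser can be found; for the optimisation problem itself see \citet{kang2026}.

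\section{Open Research Directions}
\label{sec: open}

The results above settle the worst-case simulation budget for one class of kernels and generators.
They leave the following questions unanswered.
\begin{enumerate}
\item \textbf{Tensor product kernels.}
Kernels of dominating mixed smoothness are natural in quasi Monte Carlo, but a nonlinear generator does not preserve their structure and Lemma \ref{lem: latent} is not available.
Is the estimation error still the square of the error in the kernel mean element?

\item \textbf{General generators.}
A latent space with boundary, or a generator that folds or is only piecewise smooth, creates singularities of $\kappa_\theta$ or $h_\theta$ that we have not treated.
Theorem \ref{thm: lower} remains a worst-case lower bound for any class containing our example, but the upper bounds would need a new argument.

\item \textbf{Rules that change.}
Our lower bound does not cover rules that depend on $\theta$ or on the data, nor stochastic gradient methods that draw a new rule at each step.
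For those, the relevant cost is the total number of calls to the generator.

\item \textbf{Dimension.}
Our constants depend on $d$ and $p$.
It would be useful to know whether a budget of $o(\sqrt{n})$ can be achieved with moderate constants for generators of low effective dimension.
\end{enumerate}

\appendix

\section{Auxiliary Results}
\label{app: aux}

A \emph{classical amplitude} of order $-2s$ is a smooth function $\alpha(u,v,\xi)$ with an asymptotic expansion $\alpha \sim \sum_{j \geq 0} \alpha_j$ as $|\xi| \rightarrow \infty$, which may be differentiated term by term, where $\alpha_j$ is homogeneous of degree $-2s-j$ in $\xi$.
For $s > d/2$, we call $\kappa : \T^d \times \T^d \rightarrow \R$ a \emph{classical kernel} of order $-2s$ if it is the sum of a smooth function and $\int_{\R^d} e^{\mathrm{i}(u-v) \cdot \xi} \alpha(u,v,\xi) \dd\xi$, for such an amplitude supported near $u = v$.
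Positive definiteness is not required.
Its \emph{principal symbol} is $\sigma(u,\xi) = \alpha_0(u,u,\xi)$.
A family has this property \emph{uniformly} if all the derivative and remainder bounds involved are uniform over the family.
Vector-valued kernels are treated componentwise.

\begin{theorem}[Pseudodifferential operators on the torus] \label{thm: pdo}
Let $\kappa$ be a classical kernel of order $-2s$ with principal symbol $\sigma$, let $Af = \int \kappa(\cdot,v) f(v) \dd\PP(v)$, and let $\Delta$ be any finite signed measure.
\begin{enumerate}
\item[\textup{(i)}] $A$ is bounded from $H^r$ to $H^{r+2s}$ for every $r \in \R$, and $|\iint \kappa \dd\Delta \dd\Delta| \leq C \|\Delta\|_{-s}^2$.
\item[\textup{(ii)}] If $\sigma(u,\xi) > 0$ for all $u$ and $\xi \neq 0$, then $\iint \kappa \dd\Delta \dd\Delta \geq c \|\Delta\|_{-s}^2 - C \|\Delta\|_{-s-1}^2$.
\item[\textup{(iii)}] For $\omega \neq 0$, the function $a(\cdot,\omega) = \chi_{-\omega} A \chi_\omega$ and each of its $u$-derivatives are $O(|\omega|^{-2s})$.
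For every $L$, $a = \sum_{j < L} a_j + O(|\omega|^{-2s-L})$, where $a_j$ is smooth and homogeneous of degree $-2s-j$ in $\omega \in \R^d \setminus \{0\}$, and $a_0 = \sigma$.
\end{enumerate}
The constants in \textup{(i)} and \textup{(iii)} are uniform over uniform families.
\end{theorem}
\begin{proof}
The operator $A$ is a classical pseudodifferential operator of order $-2s$ with principal symbol $\sigma$.
Parts (i) and (ii) are Sobolev continuity and G\aa rding's inequality \citep[Chapter 7]{taylor2011}.
They pass from smooth functions to measures by mollification, since $\kappa$ is continuous and $\Delta \in H^{-s}$.
Part (iii) is the expansion of the toroidal symbol \citep[Chapter 4]{ruzhansky2010}.
\end{proof}

\begin{theorem}[Maximal inequality] \label{thm: maximal}
Let $S \subset \R^p$ have diameter at most $2t$, and let $q = p+1$.
Let $(f_\theta)_{\theta \in S}$ be functions in $L^q(P)$, pointwise continuous in $\theta$, with $\|f_\theta - f_\vartheta\|_{L^q(P)} \leq L |\theta - \vartheta|$.
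Then, with $C$ depending only on $p$,
$$
\E \sup_{\theta, \vartheta \in S} \left| \sqrt{n} \int (f_\theta - f_\vartheta) \dd(P_n - P) \right|^2 \leq C L^2 t^2 .
$$
\end{theorem}
\begin{proof}
Since $q \geq 2$, the Marcinkiewicz--Zygmund inequality bounds the $L^q$ norm of each increment by $C L |\theta - \vartheta|$.
By chaining \citep[Corollary 2.2.5]{vdvw1996}, the $L^q$ norm of the supremum is at most $C L \int_0^{2t} (t/x)^{p/q} \dd x \leq C L t$.
\end{proof}

\end{document}
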